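# Competing Wells and the Limits of the $1/K$ Rate for Diffusion Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion policy draws its action by running a state-conditioned stochastic differential equation. Vu, Xu, Zhang and Zhang showed that a drift Lipschitz budget $K$ yields a value gap of order $1/K$. Their optimal drift is mean-reverting, hence time-independent, a gradient and dissipative, and their learning theory assumes that the optimal action is Lipschitz in the state. In this paper, we determine what remains of the $1/K$ rate when the optimal action jumps between two competing wells. We measure the gap uniformly over states, bounded initial actions and a window of terminal times. A time-dependent ReLU drift of fixed size still attains $1/K$. For time-independent drifts in action dimension $d\ge2$, the optimal gap is $K^{-(3d+1)/(3d+2)}$. For Langevin drifts it is $K^{-1/2}$ in every dimension. Both rates come with matching upper and lower bounds, up to logarithms. For dissipative drifts the gap does not tend to zero. The lower bounds hold for every network size and every sample size.

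## 1 Introduction

Diffusion policies are used in reinforcement learning (RL) largely because they can represent several good actions at once [2]. Vu, Xu, Zhang and Zhang [1] quantified their expressivity through the Lipschitz constant $K$ of the drift. They proved that $1/K$ is the optimal value approximation rate. They also derived finite-sample bounds for ReLU drifts that are $O(K)$-Lipschitz in both action and state, with a faster rate for dissipative drifts.

Those finite-sample bounds assume a Lipschitz optimal selector $g^\star$ and compare with a drift that reverts to it. With constant volatility and Gaussian initialization, that comparison policy is Gaussian. The assumption excludes the basic multimodal situation, in which two local maxima of the $Q$-function exchange rank as the state moves. There the sampler must detect a small change of state and respond with a large change of action. We ask two questions.

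1. **Beyond Lipschitz selectors:** Is the rate $1/K$ attainable when two wells compete?
2. **The role of drift structure:** What rate is possible if the drift is time-independent, of Langevin type, or dissipative?

### 1.1 Our contributions

We answer both questions for a two-well Markov decision process (MDP), under the uniform criterion (2.4). With a Lipschitz selector, all four classes below attain $1/K$ under this criterion. One jump separates them.

| Drift class | Optimal value gap |
|---|---|
| Time-dependent | $\Theta(K^{-1})$ |
| Time-independent, $d\ge2$ | $\widetilde\Theta(K^{-(3d+1)/(3d+2)})$ |
| Langevin (time-independent gradient) | $\widetilde\Theta(K^{-1/2})$ |
| Dissipative, possibly time-dependent | $\Theta(1)$ |

First, we show that a network of fixed size attains $1/K$ although no continuous optimal selector exists (Theorem 3.1).

Second, we find the exact exponent for time-independent drifts (Theorems 3.2 and 3.3). This is our main result. The exponent is $7/8$ for $d=2$ and $10/11$ for $d=3$. Without a clock, the sampler must store its evidence about the state in the action itself, while keeping that action close to a well.

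Third, we show that Langevin drifts lose a full square root because of hysteresis (Theorems 3.2 and 3.4). For $d=1$ this covers all time-independent drifts.

Fourth, we show that dissipative drifts have a constant gap (Proposition 3.5). Hence the faster statistical rate in [1, Remark 4.2] cannot extend to competing wells.

### 1.2 Related literature

**Expressivity of diffusion policies.** The closest work is [1]. Its lower bound $c/K$ applies to all four classes and is the best earlier bound we know for any of them. We use it only for the first row of the table.

**Time conditioning.** Langevin and other time-independent action samplers appear in [3, 4, 5], and initialization from recent history appears in [6]. Several works observe or explain that generative models can do without time conditioning [7, 8, 9], for instance because a high-dimensional sample reveals its own noise level. Our results concern fixed dimension and a fixed Lipschitz budget.

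**Finite memory and sensitivity.** Hellman and Cover [10] showed that the number of states limits a time-invariant hypothesis test, whereas time-varying tests need only a few states [11]. O'Cinneide [12] and Owen and Horowitz [13] bound the stationary response of a finite Markov chain by its number of states and of perturbed states, respectively. Lemma C.1 is a continuous-state counterpart of these bounds, with a different proof. Our folded corridor plays the role of the Hellman–Cover counter.

**SDE tools.** We use the forward–backward martingale idea of Lyons and Zheng [14] and coupling by change of measure [15]. For noisy hysteresis in a given double-well potential, see [16]. Our lower bound ranges over all potentials within the budget.

### 1.3 Roadmap

Section 2 defines the example and the drift classes. Section 3 states the results and Section 4 concludes. All proofs are in the appendices.

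We write $a^{(1)}$ for the first coordinate of $a$, and $u^\pm=\max\{\pm u,0\}$. Constants $c,C>0$ depend only on $d$, and $K$ is larger than a threshold depending on $d$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log K$.

## 2 Preliminaries on the MDP and the drift classes

**The two-well MDP.** Let $\mathcal X=[0,1]^m$, $\mathcal A=\mathbb R^d$ and $y=x_1-\frac12$. Put $z_\pm=\pm e_1$, $\mathcal Z=\{z_+,z_-\}$ and

$$\Delta(y,a)=\min\big\{\|a-z_+\|^2+y^-,\ \|a-z_-\|^2+y^+,\ 1\big\}.\tag{2.1}$$

The reward is $-\Delta$, the discount factor is $\gamma\in[0,1)$, and the state never moves. Then $V^\star=0$ and $V^\star-Q^\star=\Delta$. The optimal action is $z_+$ for $y>0$ and $z_-$ for $y<0$.

The reward is bounded and Lipschitz, and $\Delta(y,a)\le\|a-g^\star(x)\|^2$. Thus the only hypothesis of [1, Theorem 4.2] that fails is the Lipschitz continuity of $g^\star$. With $\varphi(a)=\operatorname{dist}(a,\mathcal Z)^2\wedge1$, we have

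$$\max\big\{\varphi(a),\,|y|\mathbf 1_{\{ya^{(1)}\le0\}}\big\}\le\Delta(y,a)\le\varphi(a)+|y|\mathbf 1_{\{ya^{(1)}\le0\}}.\tag{2.2}$$

**Diffusion policies.** The action is the value at time $T$ of

$$d\bar a_t=f(t,\bar a_t,y)\,dt+dB_t.\tag{2.3}$$

The other state coordinates can be frozen in all lower bounds, so we omit them. Let $\mathcal D_K$ consist of the continuous drifts with $\|f(t,0,y)\|\le K$ and

$$\|f(t,a,y)-f(t,a',y')\|\le K\big(\|a-a'\|+|y-y'|\big).$$

Up to a fixed factor in $K$, this class contains the ReLU classes $\mathcal F_{K,s}$ of [1] for every size $s$ [1, Lemma B.1]. We call $f\in\mathcal D_K$

- *time-independent* if $f=f(a,y)$;
- *Langevin* if $f=-\nabla U_y(a)$ for some potentials $U_y$;
- *dissipative* if $\langle a-a',f(t,a,y)-f(t,a',y)\rangle\le0$ for all arguments.

The last condition is weaker than the dissipativity imposed in [1].

**The value gap.** With $\mathbb B=\{a:\|a\|\le2\}$, define

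$$\operatorname{Gap}(f)=\sup_{|y|\le1/2}\ \sup_{a_0\in\mathbb B}\ \sup_{T\in[1,2]}\mathbb E^y_{a_0}\Delta(y,\bar a_T).\tag{2.4}$$

Then $\operatorname{Gap}(f)/(1-\gamma)$ is the supremum of $V^\star(\rho)-V^\pi(\rho)$ over state laws $\rho$, initial action laws on $\mathbb B$, and $T\in[1,2]$. By continuity in $a_0$, absolutely continuous initial laws give the same supremum. The mean-reverting drift $K(g^\star(x)-a)$ attains $O(1/K)$ in this uniform sense whenever $g^\star$ is bounded and Lipschitz and the Bellman gap is at most quadratic.

## 3 Expressivity with competing wells

### 3.1 Upper bounds on value function approximation

**Theorem 3.1 (Time-dependent drifts).** *There is a ReLU network $\Psi$, not depending on $K$, such that $K\Psi\in\mathcal D_K$ and $\operatorname{Gap}(K\Psi)\le C/K$.*

The proof is in Appendix B.1. The drift first integrates the signal $Ky$ and then switches on a double well.

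**Theorem 3.2 (Time-independent drifts).**

*(i) For $d\ge1$, some Langevin $f\in\mathcal D_K$ has $\operatorname{Gap}(f)=\widetilde O(K^{-1/2})$.*

*(ii) For $d\ge2$, some time-independent $f\in\mathcal D_K$ has $\operatorname{Gap}(f)=\widetilde O(K^{-(3d+1)/(3d+2)})$.*

The proofs are in Appendices B.2 and B.3. In (ii), the action circulates along a closed curve through both wells. To leave a well, it must diffuse through a corridor of length about $L$. A drift of size $K|y|$ blocks the corridor of the better well once $|y|$ exceeds about $1/(KL)$. The corridor has width about $K^{-1/2}$ and is folded into a small cube beside the well, so time spent in it costs little. The best choice is $L\asymp K^{-1/(3d+2)}$.

### 3.2 Lower bounds on value function approximation

For a fixed absolutely continuous initial law, [1, Proposition 3.3] gives $\mathbb E\varphi(\bar a_T)\ge c/K$ for every $K$-Lipschitz drift and every $T$. Hence Theorem 3.1 is sharp. The other two constructions are also optimal up to logarithms.

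**Theorem 3.3 (Memory lower bound).** *Every time-independent $f\in\mathcal D_K$ satisfies*

$$\operatorname{Gap}(f)\ge\frac{c}{\log K}\,K^{-(3d+1)/(3d+2)}.$$

The proof is in Appendix C.1. To see where the exponent comes from, let $\tau=\operatorname{Gap}(f)$. The sampler must distinguish two states at distance $O(\tau)$. It spends time $O(\tau/R^2)$ farther than $R$ from the wells, which contributes $O(K\tau^{3/2}/R)$ in total variation. Closer to the wells there are about $(R\sqrt K)^d$ cells that the noise can resolve, and each contributes about $\tau\sqrt K$. For every $R$, one of the two totals must be of order one.

**Theorem 3.4 (Hysteresis lower bound).** *Every Langevin $f\in\mathcal D_K$ satisfies $\operatorname{Gap}(f)\ge cK^{-1/2}$.*

The proof is in Appendix C.2. A reversible diffusion can pass quickly between the wells only by releasing much energy. A change of state of size $O(\tau)$ supplies energy $O(K\tau)$, so a passage takes time at least of order $1/(K\tau)$. That time is itself charged to the gap.

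**Proposition 3.5 (Dissipative drifts).** *Every dissipative $f\in\mathcal D_K$ satisfies $\operatorname{Gap}(f)\ge1/20$.*

The proof is in Appendix C.3.

**Remark 3.1.**

(i) **Other environments.** The value gap is at least the expected one-step Bellman gap, and at most its supremum over states divided by $1-\gamma$. So all four rates hold for any MDP whose Bellman gap is within constant factors of $\Delta$, whatever its transitions.

(ii) **Role of uniformity.** Theorems 3.3 and 3.4 use the suprema over initial actions and terminal times. The hard initial laws are warm starts: outputs, or conditioned outputs, of the same sampler at a nearby state. We do not claim these two bounds for a fixed Gaussian initialization or a single terminal time. Proposition 3.5 uses only $a_0=0$ and $T=1$.

## 4 Conclusion

When wells compete, the Lipschitz budget alone no longer determines expressivity. Time conditioning preserves the rate $1/K$. Without it, non-gradient drifts recover much of that rate in dimension $d\ge2$, but never all of it, and Langevin drifts recover only its square root. The logarithmic factors, fixed Gaussian initialization and action-dependent volatility remain open.

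## A Auxiliary estimates

Throughout the appendices,

$$\lambda=\log K,\qquad w=\lambda^2/\sqrt K,\qquad\varepsilon_K=e^{-\lambda^2/4}.$$

A quantity is *negligible* if it is $O(K^{-q})$ for every $q$. We write *w.h.p.* for "outside an event of negligible probability". A *cell* is a Borel set of diameter at most $1/(32\lambda\sqrt K)$.

We often use Khas'minskii's iteration. Suppose a hitting time, or an occupation time over a bounded horizon, has mean at most $M$ from every starting point. By the strong Markov property it exceeds $2kM$ with probability at most $2^{-k}$. Hence it is at most $\lambda^2M$ w.h.p.

**Lemma A.1 (Strong drifts).** *Let $dZ=\beta_t\,dt+dM_t$ on $[0,16]$, where $M$ is a continuous martingale with $d\langle M\rangle\le4\,dt$. W.h.p., for all $v\in(0,K]$ and all intervals $[s,t]$ on which $\beta\le-v$,*

$$Z_t-Z_s\le\lambda^2/v-v(t-s)/2.$$

*Proof.* Write $M$ as a time-changed Brownian motion. Gaussian tails and a union bound over a grid of mesh $K^{-3}$ give, w.h.p., $|M_t-M_s|\le\lambda\sqrt{t-s}+1/K$ for all $s<t$. This is at most $v(t-s)/2+\lambda^2/v$. ∎

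In particular, w.h.p. an interval of length $w/4$ is never crossed against a drift of size at least $Kw/4$. A bounded distance is covered along such a drift within time $C/(Kw)$.

**Lemma A.2 (One-step comparison).** *Let $f,f'$ be time-independent $K$-Lipschitz drifts with $\|f-f'\|_\infty\le\beta$, and let $P,P'$ be their transition kernels over time $1/K$. Put $\kappa=\beta/\sqrt K+2\sqrt K\|a-a'\|$. If $\kappa\lambda\le1/2$ and $|F|\le1$, then*

$$|P'F(a')-PF(a)|\le2\kappa\lambda\,P|F|(a)+\varepsilon_K.$$

*Proof.* Let $X$ have drift $f$ and start at $a$. Put $Y_t=X_t+(1-Kt)(a'-a)$. Then $Y_0=a'$, $Y_{1/K}=X_{1/K}$ and $dY=f'(Y)\,dt+dB-v\,dt$, where

$$v=f'(Y)-f(X)+K(a'-a),\qquad\int_0^{1/K}\|v\|^2dt\le\kappa^2.$$

By Girsanov's theorem, $P'F(a')=\mathbb E[\mathcal EF(X_{1/K})]$, where $\mathcal E$ is the stochastic exponential of $\int v\cdot dB$.

On the event $|\int v\cdot dB|\le\kappa\lambda$ we have $|\mathcal E-1|\le2\kappa\lambda$. The complement has probability at most $2e^{-\lambda^2/2}$. Since $\mathbb E(\mathcal E-1)^2\le e^{\kappa^2}-1\le1/2$, it contributes at most $\varepsilon_K$ by Cauchy–Schwarz. ∎

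For $f=f'$ and $a,a'$ in one cell, the factor $2\kappa\lambda$ is at most $1/8$.

**Lemma A.3 (From time averages to fixed times).** *Let $(P_t)$ be the semigroup of a time-independent $K$-Lipschitz drift. Let $S$ be a union of $N\le K$ closed cells such that $\int_0^3P_t\varphi\,dt\le\alpha$ on $S$. Suppose that the process started at $a_0$ w.h.p. spends time at least $1/4$ in $S$ during $[0,1/2]$. Then, for $t\in[1,2]$,*

$$P_t\varphi(a_0)\le32N\lambda^2\alpha+\text{negligible}.$$

*Proof.* For a cell $Q$, put $M_Q=\sup_{a\in Q}\int_0^1P_t\mathbf 1_Q(a)\,dt$. Call $Q$ heavy if $M_Q\ge1/(8N\lambda^2)$. By Khas'minskii's iteration, the other cells w.h.p. account for time at most $1/8$. So a heavy cell is hit by time $1/2$ w.h.p.

Let $Q$ be heavy, and let $a^*\in Q$ attain at least half of $M_Q$. For $a\in Q$ and $s\in[1/2,2]$, the Markov property and Lemma A.2 give

$$\alpha\ge\int_0^1P_{t+s}\varphi(a^*)\,dt\ge\frac{M_Q}2\inf_QP_s\varphi\ge\frac{M_Q}2\Big(\frac12P_s\varphi(a)-\varepsilon_K\Big).$$

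Apply the strong Markov property at the hitting time of the heavy cells. ∎

## B Proofs for Section 3.1

In Theorem 3.2 it suffices to construct drifts in $\mathcal D_{CK}$ and then replace $K$ by $K/C$.

In B.1 and B.2, each coordinate $j\ge2$ has drift $-Ka^{(j)}$. These coordinates add $O(1/K)$ to the gap, so we study $Z_t=\bar a^{(1)}_t$. By symmetry we take $y\ge0$.

### B.1 Proof of Theorem 3.1

Let $\operatorname{clip}(u,M)=\max\{-M,\min\{u,M\}\}$ and $\psi(u)=\operatorname{clip}(2u,1)-u$. Set

$$\Psi^{(1)}(t,a,y)=\operatorname{clip}\big(y,(1-4t)^+\big)+\operatorname{clip}\big(\psi(a^{(1)}),(4t-1)^+\big).$$

This defines a fixed ReLU network, and $K\Psi\in\mathcal D_K$.

**Step 1: localization.** The first term displaces $Z$ by at most $K/8$, and the second points inward where $|Z|\ge1$. Hence $|Z_{1/2}|\le K/7$ w.h.p. After time $1/2$, the inward drift is at least $K$ where $|Z|\ge2$. By Lemma A.1, $Z$ reaches $[-2,2]$ by time $0.8$ w.h.p.

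On $(-2w,2w)$ the drift points outward, so Itô's formula for $Z^2$ bounds the mean exit time by $4w^2$. At distance at least $w$ from $\{-1,0,1\}$, the drift points to the nearest well and has size at least $Kw$. Thus, w.h.p., $Z$ stays within $2w$ of one well throughout $[0.9,2]$. There it coincides with an Ornstein–Uhlenbeck process of rate $K$. It follows that $\mathbb E\varphi(\bar a_T)\le C/K$ for $T\in[1,2]$.

**Step 2: choice of well.** We have $Z_{1/4}\ge Ky/8-2+B^{(1)}_{1/4}$, so

$$y\,\mathbb P(Z_{1/4}<1)\le y\min\{1,C/(Ky)^2\}\le C/K.$$

During the next $K^{-2/3}$ units of time, $Z$ moves by $o(1)$ w.h.p. Afterwards its drift on $[1/4,3/4]$ is at least $K^{1/3}$. By Lemma A.1, if $Z_{1/4}\ge1$, then $Z$ stays positive until time $2$ w.h.p. Now apply (2.2). ∎

### B.2 Proof of Theorem 3.2(i)

Let $g(u)=\lambda^4u+K\operatorname{sgn}(u)(|u|-1+4w)^+$. Give $Z$ the drift

$$b(u,y)=\max\big\{-K(u+1),\ \min\{-K(u-1),\ g(u)+Ky\}\big\}.$$

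The full drift acts coordinatewise, so it is a gradient.

Outside $[-1-w,1+w]$, the drift $b$ points inward with size at least $Kw$. Also $b\ge Kw$ on $[1-2w,1-w]$. So, w.h.p., $|Z|\le1+2w$ from time $C/(Kw)$ onward, and $Z$ stays above $1-2w$ once it is above $1-w$.

**Case $y\ge5w$.** Here $b\ge Kw/4$ on $(-\infty,1-w]$. Thus $|Z_T-1|\le2w$ w.h.p., and the gap is $O(w^2)$.

**Case $0\le y\le w$.** Here $b\le-Kw$ on $[-1+w,-1+2w]$, so the left well also retains the process. Let $u_0\in I=(-1+w,1-w)$ be the zero of $g+Ky$. On $I$ we have $(u-u_0)b\ge\lambda^4(u-u_0)^2$. Therefore $\Theta(u)=\log(1+\lambda^4(u-u_0)^2)$ satisfies $\frac12\Theta''+b\Theta'\ge\lambda^4/2$ on $I$.

The mean exit time from $I$ is thus at most $\lambda^{-3}$, and the exit time is at most $1/\lambda$ w.h.p. Hence $Z_T$ is w.h.p. within $2w$ of a well, and the gap is $O(w)$.

**Case $w\le y\le5w$.** Here $b\ge Kw/2$ on $[-1+4w,1-w]$. Once above $-1+5w$, the process w.h.p. passes to the right well within time $C/(Kw)$ and stays there. So, from any start in $[-2,2]$, the time in $[0,3]$ spent farther than $5w$ from the wells is w.h.p. at most $K^{-1/2}$.

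Apply Lemma A.3 in dimension one, with $S$ the closed $5w$-neighborhood of the wells, $N\le C\lambda^3$ and $\alpha=CK^{-1/2}$. Since $y\le5w$, (2.2) gives a gap of $\widetilde O(K^{-1/2})$. ∎

### B.3 Proof of Theorem 3.2(ii)

**Step 1: the curve.** Write $a=(a',a'')\in\mathbb R^2\times\mathbb R^{d-2}$, and let $\theta$ be the polar angle of $a'$. Let $\Gamma_0=\{\|a'\|=1,\ a''=0\}$. Choose an even integer $n$ with $n^dw\asymp K^{-1/(3d+2)}$, and put $R=nw=o(1)$.

Consider the following self-avoiding path in $\mathbb Z\times\mathbb Z^{d-1}$. It arrives along the first axis. It then fills the layers $\{j\}\times\{0,\dots,n-1\}^{d-1}$ for $j=1,\dots,n$, following a fixed Hamiltonian path from the corner $0$ alternately forward and backward. Since $n$ is even, it ends on the axis, and it continues along the axis.

Round each corner within distance $1/4$ using one fixed smooth template. Scale by $C_0w$ and apply the chart

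$$(\theta,u)\mapsto\big((1+u_1)\cos\theta,\ (1+u_1)\sin\theta,\ u_2,\dots,u_{d-1}\big).$$

This replaces the arc $0\le\theta\le\theta_1:=(n+1)C_0w$ of $\Gamma_0$ by a *folded piece*. The piece lies in the same angular sector and within $CR$ of $z_+$. It passes within $Cw$ of every point of the replaced arc.

Make the same replacement after rotating by $\pi$, and call the resulting closed curve $\Gamma$. Let $2\ell$ be its length, and let $3L$ be the length of each folded piece. Then $\ell=\pi+o(1)$ and

$$L\asymp K^{-1/(3d+2)},\qquad R^d\asymp Lw^{d-1},\qquad R^2L^2+\frac1{KL}=\widetilde O\big(K^{-(3d+1)/(3d+2)}\big).\tag{B.1}$$

Before scaling, the curve is locally one of finitely many smooth embedded patterns. The chart is smooth, and its differential is an isometry on the axis. So for a large constant $C_0$, the curve $\Gamma$ has reach at least $6w$, and its $k$-th arclength derivative is $O(w^{1-k})$ for $k\le4$.

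Let $\varrho$ and $\varrho_0$ be the distances to $\Gamma$ and $\Gamma_0$. On the tube $\{\varrho<3w\}$, let $h\in\mathbb R/2\ell\mathbb Z$ be the arclength coordinate of the nearest point of $\Gamma$, measured counterclockwise from $z_+$. Tubular coordinates give

$$\tfrac12\le\|\nabla h\|\le2,\quad\nabla h\cdot\nabla\varrho=0,\quad\|\nabla^kh\|\le Cw^{1-k}\ \ (k\le3),\quad\|\nabla^2(\varrho^2)\|\le C.\tag{B.2}$$

**Step 2: the drift.** Put $\delta=\lambda^2/(KL)$ and $\epsilon=\lambda^3L/\sqrt K$. Define $w_0>0$ by $e^{-2Kw_0^2}=\epsilon$. Then $K^{-1/2}\le w_0\le w$ and $\delta\le w$.

Let $\Lambda_{\alpha,\beta}(u)=(\min\{u-\alpha,\beta-u\})^+$ and $\eta_\pm=\min\{y^\pm,\delta\}$. On the half of $\Gamma$ that starts at $z_\pm$, with local coordinate $u\in[0,\ell]$, set

$$b(u)=K\big[-\Lambda_{0,2w_0}(u)-\min\{\eta_\pm,\Lambda_{L,3L}(u)\}+\Lambda_{3L,\ell}(u)\big].$$

We call $I=[2w_0,3L]$ the *corridor* and $[3L,\ell]$ the *highway*.

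Split $b=b_{\rm s}+b_{\rm f}$, where $b_{\rm f}=K(\Lambda_{3L,\ell}-4w)^+$. Then $|b_{\rm s}|\le4Kw$. Highways are arcs of $\Gamma_0$, so we may regard $b_{\rm f}$ as a function of $\theta$. It vanishes within angle $4w$ of the folded sectors.

Let $G=b_{\rm f}(\theta)\chi_0(\|a'\|)\nabla\theta$, where $\chi_0$ is a fixed Lipschitz cutoff equal to $1$ on $[\frac34,\frac54]$ and supported in $[\frac12,\frac32]$. Then $G$ is $CK$-Lipschitz and orthogonal to $\nabla\varrho_0$. On the tube it equals $b_{\rm f}(h)\nabla h$.

Next put

$$F(a)=-\frac dw\cdot\frac{a-\big(a'/\max\{\|a'\|,w\},\,0\big)}{\max\{\varrho_0(a),w\}}.$$

This field is bounded by $d/w$ and is $C/w^2$-Lipschitz. Let $\chi$ equal $1$ on $[0,w]$, equal $0$ on $[2w,\infty)$, and be linear in between. Define

$$f=G+\chi(\varrho)\Big[b_{\rm s}(h)\nabla h-\frac{\operatorname{tr}\nabla^2h}{2\|\nabla h\|^2}\nabla h-K\varrho\nabla\varrho\Big]+(1-\chi(\varrho))F.$$

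By (B.2), the bracket is $O(Kw)$ and has derivatives $O(K)$ in $(a,y)$. Since $w^{-2}\le K$, it follows that $f\in\mathcal D_{CK}$.

**Step 3: capture by the tube.** We claim that from every point with $\varrho_0\le4$, the process reaches $\{\varrho\le w/2\}$ within time $Cw$ with probability at least $c$. There are three stages.

(a) Where $\varrho\ge2w$, the drift is $G+F$. Also $\operatorname{tr}\nabla^2\varrho_0=(d-1-1/\|a'\|)/\varrho_0$, and the set $\{a'=0\}$ is almost surely not visited at positive times. If $\varrho_0\ge w$ and $\|a'\|\ge w$, the drift of $\varrho_0$ is at most $-d/w+(d-1)/(2w)$. If $\|a'\|<w$, it is at most $-d\|a''\|^2/(w\varrho_0^2)-1/(4w\varrho_0)$. Both bounds are at most $-c/w$. Hence $\{\varrho\le2w\}\cup\{\varrho_0\le w\}$ is reached in mean time at most $Cw$.

(b) A point with $\varrho_0\le w$ and $\varrho>2w$ lies in a folded sector. It is joined to $\Gamma$ by a segment of length at most $Cw$ inside that sector, and $G=0$ within distance $w$ of the segment. With probability at least $c$, the Brownian path follows this segment to within $w/2$ in time $w^2/(2d)$. In that time $F$ displaces the process by at most $w/2$. So the process reaches $\{\varrho\le2w\}$.

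(c) On $\{w/2<\varrho<3w\}$, the process $\varrho$ has unit volatility and drift at most $C/w$. Compare it with a Brownian motion with drift $C/w$. From $\varrho\le2w$, it reaches $w/2$ within time $w^2$ with probability at least $c$.

This proves the claim. By (a) and Lemma A.1, a process started in $\mathbb B$ keeps $\varrho_0\le4$ w.h.p. Repeating the attempt, it reaches $\{\varrho\le w/2\}$ by time $1/8$ w.h.p.

On $\{w/2\le\varrho\le w\}$, the drift of $\varrho$ is at most $-Kw/4$. So w.h.p. the captured process keeps $\varrho\le3w/4$ until time $3$. Likewise, a process started with $\varrho\le3w/4$ w.h.p. keeps $\varrho<w$.

While $\varrho<w$, Itô's formula gives $dh=\|\nabla h\|^2b(h)\,dt+\nabla h\cdot dB$. Thus the lift of $h$ to $\mathbb R$ is a time change, with rate in $[1/4,4]$, of

$$d\xi=b(\xi)\,dt+dW.$$

It suffices to study $\xi$ on $[0,12]$.

**Step 4: passage times.** In the local coordinate of one half, let $\mu(u)=\exp(2\int_0^ub)$. The function

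$$\Theta_\alpha[g](u)=2\int_\alpha^u\mu(v)^{-1}\int_\alpha^vg(s)\mu(s)\,ds\,dv$$

solves $\frac12\Theta''+b\Theta'=g$. The weight $\mu$ is nonincreasing on $[0,3L]$ and equals $\epsilon$ on $[2w_0,L]$. Moreover,

$$\int_0^{2w_0}\mu\asymp K^{-1/2},\qquad\int_{-\infty}^0\mu\le CK^{-1/2}.$$

For the second bound, $\mu(u)\le e^{-Ku^2/2}$ on the preceding highway. The weight is at most $e^{-K}$ on the rest of that half, and each further half gains another factor $e^{-K}$.

For $s<v$ on the highway, the shape of $b$ gives $2\int_s^vb\ge\max\{(v-s)b(v),\,K(v-s)^2/2\}$. Therefore

$$H:=\Theta_{3L}[1](\ell)\le2\int_{3L}^\ell\min\{1/b(v),\,CK^{-1/2}\}\,dv\le C\lambda/K.$$

We obtain three estimates.

(E1) On $[0,\ell]$ we have $0\le\Theta_{3L}[1]\le9L^2+H$. So the mean time to reach $\ell\mathbb Z$ is at most $CL^2$.

(E2) Let $V=\Theta_0[\mathbf 1_{[0,\infty)}]$. By Itô's formula, $\xi$ started at $0$ reaches $u>0$ within time $s$ with probability at most $s/V(u)$. We always have $V(L)\ge cL/(\epsilon\sqrt K)=c\lambda^{-3}$. If $\eta=\delta$ on this half, then $\mu\le e^{-\lambda^2}$ on $[2L,3L]$, so $1/V(3L)$ is negligible.

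(E3) If $\eta=0$ on this half, then $\int_0^\ell\mu^{-1}\le CL/\epsilon$ and $\int_{-\infty}^{3L}\mu\le CK^{-1/2}$. So the mean passage time from $0$ to $\ell$ is

$$2\int_0^\ell\mu(v)^{-1}\int_{-\infty}^v\mu(s)\,ds\,dv\le\frac{CL}{\epsilon\sqrt K}+H\le C\lambda^{-3}.$$

Finally, by Lemma A.1, w.h.p. $\xi$ never crosses an interval $[j\ell-2w,\,j\ell-w]$ downward.

**Step 5: occupation times.** The bounds in this step hold for every $\xi_0$ and every $y$.

For the corridors, put $A=\int_I\mu\big/\int_0^{2w_0}\mu\le C\lambda^3L^2$ and $\Theta=\Theta_0[A\mathbf 1_{[0,2w_0]}-\mathbf 1_I]$. Then $0\le\Theta'\le6L$, and $\Theta'$ vanishes at $0$ and on $[3L,\ell]$. These functions glue over successive halves to a nondecreasing $C^1$ function that gains at most $18L^2$ per half. Itô's formula gives

$$\mathbb E[\text{time in corridors during }[0,12]]\le C\lambda^3L^2+\mathbb E[\Theta(\xi_0)-\Theta(\xi_{12})]\le C\lambda^3L^2.\tag{B.3}$$

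The last step uses $\xi_{12}\ge\xi_0-2\ell$ w.h.p., together with $\mathbb E|\xi_{12}-\xi_0|^2\le CK^2$.

For the highways, consider the first passage times of $\xi$ at successive multiples of $\ell$. By (E2), each increment exceeds $c\lambda^{-3}$ with conditional probability at least $1/2$. So the mean number of these times in $[0,12]$ is at most $C\lambda^3$.

From each such time, and from time $0$, the mean time spent on the next highway before reaching its end is at most $H$. This follows from Itô's formula for $\Theta_{3L}[\mathbf 1_{[3L,\ell]}]$. After reaching the end, $\xi$ w.h.p. never falls more than $2w$ behind it. Hence

$$\mathbb E[\text{time on highways, excluding their last }2w,\text{ during }[0,12]]\le C\lambda^4/K.\tag{B.4}$$

**Step 6: conclusion.** Let $S=\{\varrho\le3w/4,\ \operatorname{dist}(a,\mathcal Z)\le3w\}$. It is a union of at most $C\lambda^{3d}$ closed cells.

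In the tube, $\varphi\le Cw^2$ when $h$ is within $2w$ of $\ell\mathbb Z$, and $\varphi\le CR^2$ on the corridors. By (B.3) and (B.4),

$$\sup_{a\in S}\int_0^3P_t\varphi(a)\,dt\le C\big(w^2+\lambda^3R^2L^2+\lambda^4/K\big).$$

The same two bounds and Khas'minskii's iteration show that $\xi$ w.h.p. spends time $o(1)$ farther than $2w$ from $\ell\mathbb Z$. With Step 3, this verifies the remaining hypothesis of Lemma A.3. So $\mathbb E\varphi(\bar a_T)=\widetilde O(R^2L^2)$, uniformly in $y$, $a_0\in\mathbb B$ and $T\in[1,2]$.

For $|y|\le\delta$, the last term in (2.2) is at most $\delta$. For $y\ge\delta$ we have $\eta_+=\delta$ and $\eta_-=0$. By (E1) and (E3), $\xi$ w.h.p. reaches $2\ell\mathbb Z$ within time $C/\lambda$. By (E2) and the absence of downward crossings, it then stays in $(-2w,3L)$ modulo $2\ell$ w.h.p. So $\bar a_T^{(1)}>0$ w.h.p. The case $y\le-\delta$ is symmetric.

Thus $\operatorname{Gap}(f)=\widetilde O(R^2L^2+\delta)$, and (B.1) finishes the proof. ∎

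## C Proofs for Section 3.2

Write $\tau=\operatorname{Gap}(f)>0$.

### C.1 Proof of Theorem 3.3

The next lemma bounds the effect of a perturbation by the number of cells it touches, however often they are visited.

**Lemma C.1 (Finite-memory bound).** *Let $P,\widetilde P$ be Markov kernels that agree outside disjoint measurable sets $Q_1,\dots,Q_N$, and fix $a_i\in Q_i$. Suppose that, for all $a\in Q_i$ and $|F|\le1$,*

$$|PF(a)-PF(a_i)|\le\tfrac18P|F|(a_i)+\varepsilon,\qquad|\widetilde PF(a)-PF(a)|\le\eta P|F|(a)+\varepsilon.$$

*Let $J$ be independent of the chains, with $\mathbb P(J=j)=p(1-p)^j$ for $j\ge0$. If $N\eta\le1/8$ and $4\varepsilon\le p$, then for every initial law $\nu$ and every $0\le g\le1$,*

$$|\widetilde{\mathbb E}_\nu g(X_J)-\mathbb E_\nu g(X_J)|\le8N\eta+2\varepsilon/p.$$

*Proof.* Let $u(a)=\mathbb E_ag(X_J)$, so that $u=pg+(1-p)Pu$. Define the measures $G_0=\sum_{j\ge0}(1-p)^j\nu\widetilde P^j$ and $G=(1-p)G_0$. The mass of $G_0$ is $1/p$, and

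$$G_0F=\nu F+G\widetilde PF.\tag{C.1}$$

Taking $F=u$ gives

$$\widetilde{\mathbb E}_\nu g(X_J)-\mathbb E_\nu g(X_J)=G(\widetilde P-P)u.\tag{C.2}$$

Put $m_i=Pu(a_i)$, $F_i=|u-m_i|$, $s_i=PF_i(a_i)$ and $\Sigma=\sum_iG(Q_i)s_i$. On $Q_i$, the first hypothesis yields

$$PF_i\le\tfrac98s_i+\varepsilon,\qquad PF_i-|Pu-m_i|\ge\tfrac34s_i-2\varepsilon.\tag{C.3}$$

Let $\psi$ be 1-Lipschitz. On $Q_i$, apply the second hypothesis to $\psi(u)-\psi(m_i)$, whose absolute value is at most $F_i$. Summing over $i$ gives

$$G\big|(\widetilde P-P)\psi(u)\big|\le2\eta\Sigma+2\varepsilon/p.\tag{C.4}$$

Since $F_i\le p+(1-p)|Pu-m_i|$, (C.1) gives $G\widetilde PF_i\le1+G|Pu-m_i|$. Combining this with (C.4),

$$G\big(PF_i-|Pu-m_i|\big)\le1+2\eta\Sigma+2\varepsilon/p.$$

The integrand is nonnegative everywhere by Jensen's inequality. Restricting to $Q_i$ and using (C.3) gives $\frac34G(Q_i)s_i\le2+2\eta\Sigma$. Summing over $i$ and using $N\eta\le1/8$ yields $\Sigma\le4N$. The lemma follows from (C.2) and (C.4). ∎

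We now prove the theorem. Put $\delta=10^4\tau$. We may assume $\delta\le1/2$.

**Step 1: two states that must be distinguished.** Since $\Delta=1$ outside $\mathbb B$, a process started in $\mathbb B$ has $\mathbb P(\bar a_1\notin\mathbb B)\le\tau$. The drift is time-independent, so induction with the Markov property gives

$$\mathbb E^y_{a_0}\Delta(y,\bar a_t)\le t\tau\qquad(t\ge1,\ a_0\in\mathbb B).\tag{C.5}$$

Let $P_\pm$ be the kernels over time $1/K$ at $y=\pm\delta$. Let $\nu$ be the law of $\bar a_1$ at $y=-\delta$, started from $z_-$. Take $p=1/(100K)$ and $g=\mathbf 1_{\{a^{(1)}>0\}}$. By (2.2) and (C.5),

$$\mathbb E^-_\nu g(X_J)\le101\tau/\delta,\qquad1-\mathbb E^+_\nu g(X_J)\le\mathbb P(J<K)+\tau+100\tau/\delta.$$

Consequently,

$$\mathbb E^+_\nu g(X_J)-\mathbb E^-_\nu g(X_J)\ge0.9.\tag{C.6}$$

**Step 2: changing the kernel far from the wells.** Let $R=\max\{K^{-1/2},\,C_1K\tau^{3/2}\}$, with $C_1$ a large constant. If $R>1$, then $\tau\ge cK^{-2/3}$ and we are done.

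Otherwise, partition the $R$-neighborhood $D$ of $\mathcal Z$ into $N\le C(\lambda R\sqrt K)^d$ cells. Let $\widetilde P(a,\cdot)$ equal $P_-(a,\cdot)$ for $a\in D$, and $P_+(a,\cdot)$ otherwise.

The two drifts differ by at most $2K\delta$. Girsanov's theorem therefore gives $\mathrm{KL}(P_-(a,\cdot)\,\|\,P_+(a,\cdot))\le2K\delta^2$. By (C.5), $\mathbb P^-_\nu(X_j\notin D)\le(1+j/K)\tau/R^2$. By the chain rule, the relative entropy of $(J,X_0,\dots,X_J)$ under $P_-$ with respect to $\widetilde P$ is at most

$$2K\delta^2\sum_{j\ge0}(1-p)^j\frac{(1+j/K)\tau}{R^2}\le\frac{CK^2\tau^3}{R^2}\le\frac C{C_1^2}.$$

For large $C_1$, Pinsker's inequality gives $|\mathbb E^-_\nu g(X_J)-\widetilde{\mathbb E}_\nu g(X_J)|\le1/4$.

**Step 3: changing the kernel near the wells.** Put $\eta=4\lambda\sqrt K\,\delta$, and suppose that $N\eta\le1/32$. By Lemma A.2, the pair $P_+,\widetilde P$ satisfies the hypotheses of Lemma C.1 with $\varepsilon=\varepsilon_K$. Hence $|\widetilde{\mathbb E}_\nu g(X_J)-\mathbb E^+_\nu g(X_J)|\le1/4+o(1)$. Together with Step 2, this contradicts (C.6).

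So $N\eta>1/32$, which gives

$$\lambda^{d+1}\max\{1,(K\tau)^{3d/2}\}\,K\tau\ge c\sqrt K.$$

For large $K$ this forces $K\tau>1$. It then yields $K\tau\ge cK^{1/(3d+2)}\lambda^{-2(d+1)/(3d+2)}$. Since $2(d+1)\le3d+2$, the theorem follows. ∎

### C.2 Proof of Theorem 3.4

Normalize $U_y(0)=0$. Let $\mu_y$ be the measure with density proportional to $e^{-2U_y}$ and with $\mu_y(\mathbb B)=1$. Its total mass may be infinite. The diffusion does not explode, so $\mu_y$ is reversible and invariant.

On $\mathbb B$ we have $|U_y-U_{y'}|\le2K|y-y'|$. Hence

$$\mu_y\le e^{8K|y-y'|}\mu_{y'}\quad\text{on }\mathbb B.\tag{C.7}$$

Let $W_\pm=\mathbb B\cap\{\pm a^{(1)}\ge1/2\}$ and $O=\int_0^1\mathbf 1_{\{|\bar a_t^{(1)}|<1/2\}}dt$. Outside $W_+\cup W_-$ we have $\Delta\ge1/4$.

**Step 1: fast crossings have small equilibrium mass.** We claim that, for $s>0$,

$$\int_{W_-}\mathbb P^y_a(\bar a_1\in W_+,\ O\le s)\,\mu_y(da)\le e^{-1/(8s)}.\tag{C.8}$$

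Choose a smooth function $\psi$ of $a^{(1)}$ with $\|\nabla\psi\|\le2$, equal to $0$ for $a^{(1)}\le-1/2$ and to $1$ for $a^{(1)}\ge1/2$. With $\mathcal L$ the generator, define for a path $\omega$

$$M(\omega)=\psi(\omega_1)-\psi(\omega_0)-\int_0^1\mathcal L\psi(\omega_t)\,dt.$$

From any start, $M$ is the terminal value of a continuous martingale with quadratic variation at most $4O$. So $\mathbb P_a^y(\pm M\ge1,\ O\le s)\le e^{-1/(8s)}$ for each sign.

If $\omega$ goes from $W_-$ to $W_+$ and $\hat\omega$ is its time reversal, then $M(\omega)-M(\hat\omega)=2$. Thus $M(\omega)\ge1$ or $M(\hat\omega)\le-1$. Reversal preserves $O$ and the path measure started from $\mu_y$. The two events therefore have total mass at most $(\mu_y(W_-)+\mu_y(W_+))e^{-1/(8s)}$. This proves (C.8).

**Step 2: the process can be kept in the wrong well.** Put $\delta=8\tau$ and $n=\lceil16K\delta\rceil$. Suppose, for contradiction, that

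$$264\,n\tau\le1/8.\tag{C.9}$$

Let $y_j=-\delta+2\delta j/n$, so consecutive states differ by at most $1/(8K)$. For $j=0,\dots,n$, we construct probability laws $\nu_j$ on $\mathbb B$ with

$$\nu_j\le6^j\mu_{y_j},\qquad\mathbb P^{y_j}_{\nu_j}(\bar a_1\in W_-)\ge3/4.\tag{C.10}$$

Take $\nu_0=\mu_{-\delta}|_{\mathbb B}$. By (2.2), the probability that $\bar a_1\notin W_-$ is at most $\tau/\delta+4\tau\le1/4$.

Given $\nu_j$, put $y=y_{j+1}$. By Girsanov's theorem and Pinsker's inequality, changing $y_j$ to $y$ moves the law of $\bar a_1$ by at most $1/16$ in total variation. So $\mathbb P^y_{\nu_j}(\bar a_1\in W_-)\ge1/2$. Let $\nu_{j+1}$ be the law of $\bar a_1$ conditioned on this event. By (C.7) and invariance,

$$\nu_{j+1}\le2e\cdot6^j\mu_y\le6^{j+1}\mu_y.$$

By the Markov property and (2.4), $\mathbb E^y_{\nu_{j+1}}\Delta(y,\bar a_t)\le2\tau$ for all $t\in[0,1]$. Under this law, therefore, $\mathbb EO\le8\tau$ and $\mathbb P(\bar a_1\notin W_+\cup W_-)\le8\tau$. Markov's inequality and (C.8), with $s=1/(32n)$, give

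$$\mathbb P^y_{\nu_{j+1}}(\bar a_1\notin W_-)\le8\tau+256\,n\tau+6^ne^{-4n}\le\tfrac14.$$

This completes the induction.

**Step 3: conclusion.** At $y_n=\delta$, (2.2) gives $\mathbb P^\delta_{\nu_n}(\bar a_1\in W_-)\le\tau/\delta=1/8$, which contradicts (C.10). So (C.9) fails. Hence $(128K\tau+1)\tau>1/2112$, and $\tau\ge cK^{-1/2}$. ∎

### C.3 Proof of Proposition 3.5

Suppose $\tau<1/20$. Start from $a_0=0$ and let $Y=\operatorname{clip}(2\bar a_1^{(1)},1)$. At $y=1/2$ we have $\mathbb P(Y<1)\le4\tau$, so $\mathbb EY>0$. Likewise $\mathbb EY<0$ at $y=-1/2$. By continuity, $\mathbb EY=0$ at some state $y$. Fix that state.

Shift the Brownian path by a Cameron–Martin path $k$. By dissipativity, $\bar a_1$ changes by at most $\int_0^1\|\dot k\|\,dt\le\|\dot k\|_{L^2}$. So $\bar a_1^{(1)}$ has Malliavin gradient of norm at most $1$.

Put $q=\mathbb P(|\bar a_1^{(1)}|\le1/2)$. The Gaussian Poincaré inequality $\operatorname{Var}Y\le\mathbb E\|DY\|^2$ and the chain rule [17, Chapter 5] give

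$$1-q\le\operatorname{Var}Y\le4q.$$

Thus $q\ge1/5$. Since $\Delta\ge1/4$ on $\{|a^{(1)}|\le1/2\}$, we get $\tau\ge1/20$, a contradiction. ∎
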